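# Tight Bounds for Oblivious Learning of Concept Hierarchies, With and Without Closure Under Intersection

Claude

*Autonomous unpublished manuscript*

## Abstract

In the oblivious model of Kearns (1992), independent runs of a learning algorithm each output two hypotheses, and inclusions among the targets are read off from inclusions among the hypotheses. Kearns showed that $O(\frac{d^2}{\epsilon\delta}\log^2\frac1\delta)$ examples suffice for intersection-closed classes of VC dimension $d$. We reduce this to $O(\frac d\epsilon\log\frac d\delta)$ with an efficient algorithm, and prove a matching lower bound. We then remove the closure assumption: two hypotheses suffice for *every* class of finite VC dimension, and they support implications of any fixed width. If $t$ concepts cut the input space into $O(t^s)$ cells, where $s\ge2$, then $O(\epsilon^{-s}\log\frac1{\epsilon\delta})$ examples are enough, and the exponent $s$ is optimal. Without closure, both the sample and the hypotheses may have to be exponentially large in the VC dimension.

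## Introduction and Motivation

Suppose that one learner is trained on *sparrow* and another on *bird*, and that they share neither examples nor random bits. Both will make some errors. We would nevertheless like their hypotheses to show, by an exact containment of sets, that every sparrow is a bird.

Kearns (1992) posed this problem in the PAC model (Valiant 1984). He required that runs be oblivious of one another, that tests consult only the hypotheses, and that the hypotheses be succinct. He proved that one hypothesis per run is not enough. His main theorem says that two are enough for classes closed under intersection, given $O(\frac{d^2}{\epsilon\delta}\log^2\frac1\delta)$ examples. We strengthen that theorem in three ways.

1. **Optimal Sample Size:** Under the same assumptions, and with the same kind of hypotheses, $O(\frac d\epsilon\log\frac d\delta)$ examples suffice. This is optimal in all three parameters, already for axis-parallel rectangles.

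2. **All Learnable Classes:** If hypotheses may lie outside the class, two suffice exactly when the VC dimension is finite. We determine the optimal exponent of $1/\epsilon$ in terms of the number of cells that concepts can form. We also show that succinctness is impossible in this generality.

3. **All Implications:** The general algorithm tests every implication of bounded width. This includes $f_1\wedge f_2\Rightarrow f_3$, which Kearns left open. For Boolean conjunctions, we show that testing this form by containment takes superpolynomially many examples.

We know of no earlier improvement of Kearns's theorem. The closest later work concerns replicability (Impagliazzo et al. 2022). In particular, Hopkins, Impagliazzo and Ye (2025), inspired by Dwork and Feldman (2018), average hypotheses over independent batches so that two runs probably agree at any one fixed input. We also use such averages. Their runs have a common target and shared random bits. Ours have neither, and our containments hold at all inputs simultaneously.

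The paper proceeds as follows. After defining the model, we prove the lower bound for rectangles. We then explain the idea common to our two algorithms and analyze each of them. The final sections give lower bounds for general classes and discuss hierarchies and longer implications.

## The Model

A concept is a subset of the input space $X$, identified with its characteristic function. A run on a target $f\in\mathcal F$ receives independent examples $(x,f(x))$, with $x$ drawn from an unknown distribution $\mathcal D$ common to all runs. The error of $h$ is $\mathcal D[h\Delta f]$, and $h$ is *$\epsilon$-good* if its error is at most $\epsilon$. Throughout, $0<\epsilon,\delta<\frac12$, and $d\ge1$ is the VC dimension of $\mathcal F$. We make the customary assumption that the algorithms, sets and suprema considered are measurable.

As in (Kearns 1992), a pair $(f_1,f_2)$ is *$\epsilon$-fair* if each of $f_1-f_2$ and $f_2-f_1$ is either empty or of weight at least $2\epsilon$. The next definition names the conclusion of his main theorem.

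**Definition 1** *A* pair learner *for $\mathcal F$ outputs two subsets $(h^{wk},h^{st})$ of $X$ on each run. For every $\mathcal D$ and every $\epsilon$-fair pair $(f_1,f_2)$ from $\mathcal F$, independent runs on $f_1$ and $f_2$ must satisfy the following with probability at least $1-\delta$:*

- *(Learning) All four hypotheses are $\epsilon$-good for their targets.*
- *(Inclusion Testing) $h_1^{st}\supseteq h_2^{wk}$ exactly when $f_1\supseteq f_2$, and likewise with the indices exchanged.*

*The learner is* proper *if its hypotheses belong to $\mathcal F$.*

Since $(f,f)$ is fair, any single run has $\epsilon$-good hypotheses with probability at least $1-\delta$.

We also use Kearns's observation that accuracy rules out false inclusions. If $h_1^{st}\supseteq h_2^{wk}$, then one of these two hypotheses errs at each point of $f_2-f_1$. When both errors are below $\epsilon$, fairness forces $f_1\supseteq f_2$.

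## PAC Sample Sizes Do Not Suffice

Ordinary PAC learning of an intersection-closed class takes $O(\frac1\epsilon(d+\log\frac1\delta))$ examples (Darnstädt 2015). Inclusion testing can cost more.

**Theorem 1** *Let $n\ge4$ and $\epsilon,\delta\le\frac1{16}$. Every pair learner for axis-parallel rectangles in $\mathbb R^n$, proper or not, needs $\Omega(\frac n\epsilon\log\frac n\delta)$ examples.*

**Proof:** Let $u=\lfloor n/4\rfloor$, and fix $2u$ disjoint pairs of coordinates. For $\theta\in[0,1]$, let $z(j,\theta)$ have entries $(\theta,1-\theta)$ in the $j$th pair and zeros elsewhere. These points form $2u$ segments. Let $\nu$ be the uniform distribution on their union.

Choose distinct $j_1,\dots,j_u$ uniformly at random, and independent uniform $\theta_1,\dots,\theta_u$. Call the points $z_i=z(j_i,\theta_i)$ *special*. The target rectangle $f$ has all lower limits equal to $-1$. Its upper limits are $(\theta_i,1-\theta_i)$ in pair $j_i$, and $0$ in every other coordinate. Thus $f$ meets the segments exactly in the special points.

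Let $\mathcal D$ give weight $p=8\epsilon/u$ to each special point, weight $8\epsilon$ to $\nu$, and the remaining weight to the origin. An $\epsilon$-good hypothesis omits at most $u/8$ special points and has $\nu$-measure at most $\frac18$.

Make two independent runs on $f$, with $m$ examples each. Generate each example by first choosing its source: an index $i$, the distribution $\nu$, or the origin. The sources are independent of $f$. Let $E$ be the event that the first run misses some index. On $E$, choose a missed index $i$ uniformly and put $z=z_i$.

Given $E$, the index $i$ is uniform and independent of $f$ and the second run. Hence
$$\Pr[E,\ z\notin h_2^{wk}]\le(\delta+\tfrac18)\Pr[E]\le\tfrac14\Pr[E].$$

Now condition instead on $i$ and the entire first run. Examples from $\nu$ are almost surely negative and reveal nothing about $f$. So $z$ is uniform on the segments where no special point was seen. There are more than $u$ of these, so the conditional law of $z$ is at most $2\nu$. Since $\nu[h_1^{st}]\le\frac18$ except with probability $\delta$,
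$$\Pr[E,\ z\in h_1^{st}]\le\delta+\tfrac14\Pr[E].$$

On the rest of $E$ we have $h_2^{wk}\not\subseteq h_1^{st}$, which has probability at most $\delta$. Adding the three bounds gives $\Pr[E]\le4\delta$.

The number $Y$ of missed indices has mean $\mu=u(1-p)^m$. Also $\mathbf E Y^2\le\mu+\mu^2$, because $1-2p\le(1-p)^2$. By Cauchy–Schwarz, $\mu/(1+\mu)\le\Pr[E]\le4\delta$, so $\mu\le8\delta$. Since $p\le\frac12$, we have $1-p\ge e^{-2p}$, and therefore
$$m\ge\frac u{16\epsilon}\ln\frac u{8\delta}\ge\frac u{64\epsilon}\ln\frac u\delta .$$
■(Theorem 1)

In particular, the bound $O(\frac n\epsilon\log\frac1\delta)$ sketched for rectangles in (Kearns 1992) needs $\log\frac n\delta$ in place of $\log\frac1\delta$.

## The Intuition Behind the Two Algorithms

Consider rectangles in the plane. Let $p_f(x)$ be the probability that $x$ lies in the smallest rectangle around the positive examples in one small batch. The function $p_f$ is close to $f$ on average, and it increases pointwise when $f$ is enlarged. It does not depend on any particular sample, so separate runs can use it as a common reference.

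Our first algorithm builds its weak hypothesis only from examples at which $p_f$ is large. A run on any larger target covers each such point with constant probability per batch. Only four points are needed to span the weak rectangle, so a few batches cover all of it.

For a general class there is no smallest consistent concept and no small spanning set. We instead obtain $p_f(x)$ by averaging the labels of examples resembling $x$, with weights that ignore the labels. This preserves every linear inequality among the targets. We then estimate $p_f$ at all points simultaneously and cut the estimate at two levels.

## The Filtering Algorithm

For a finite subset $S$ of some concept, let $min_{\mathcal F}(S)$ be the intersection of all concepts containing $S$. In this section $\mathcal F$ is closed under intersection in the sense that Kearns's algorithm requires: $min_{\mathcal F}(S)$ always belongs to $\mathcal F$.

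The following facts are standard (Helmbold, Sloan and Warmuth 1990; Haussler, Littlestone and Warmuth 1994).

**Lemma 2** *(a) Every such $S$ has a subset $B$ with $|B|\le d$ and $min_{\mathcal F}(B)=min_{\mathcal F}(S)$.*

*(b) If $M$ is a subset of a concept and $S$ consists of $b$ draws from $\mathcal D$, then*
$$\mathbf E\,\mathcal D[M-min_{\mathcal F}(S\cap M)]\le \frac d{b+1}.$$

**Proof:** Take a minimal $B\subseteq S$ with $min_{\mathcal F}(B)=min_{\mathcal F}(S)$. No $x\in B$ lies in $min_{\mathcal F}(B-\{x\})$. Hence $min_{\mathcal F}(B')\cap B=B'$ for all $B'\subseteq B$, so $B$ is shattered. This proves (a).

For (b), draw $b+1$ points. By (a), at most $d$ of those in $M$ lie outside the concept generated by the others in $M$. By symmetry, the last draw is such a point with probability at most $d/(b+1)$. ■(Lemma 2)

Put $b=\lceil10d/\epsilon\rceil$. Let $L\ge2$ be the least integer for which $\kappa=(3/4)^{L/2-1}$ satisfies $2d(L+3)\kappa\le\delta$. Then $L=O(\log\frac d\delta)$.

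**Filtering Algorithm:**

1. Draw batches $S_1,\dots,S_L,R_1,\dots,R_L$ of $b$ examples each.
2. Compute $g_i=min_{\mathcal F}(S_i\cap f)$. Let $M$ denote the set of points lying in at least $L/2$ of the $g_i$.
3. Let $h^{wk}=min_{\mathcal F}(M\cap\bigcup_iR_i)$.
4. Let $h^{st}$ be $min_{\mathcal F}$ of all positive examples drawn, and output $(h^{wk},h^{st})$.

**Theorem 3** *For every intersection-closed class of VC dimension $d$, the Filtering Algorithm is a proper pair learner using $O(\frac d\epsilon\log\frac d\delta)$ examples. It runs in polynomial time whenever $min_{\mathcal F}$ can be computed, and concepts evaluated, in polynomial time.*

**Proof:** The sample and time bounds are immediate. Put $\rho=d/(b+1)<\epsilon/10$ and $p_f(x)=\Pr[x\in g_1]$. Lemma 2(b) gives
$$\int_f(1-p_f)\,d\mathcal D\le\rho.\tag{1}$$
For $p\ge\frac12$, a sequence of $L$ trials with success probability $p$ has at most $L/2$ successes with probability at most $2^L(p(1-p))^{L/2}$. Applying this to successes and to failures gives
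$$\Pr[x\notin M]\le4(1-p_f(x))\kappa\quad\text{if }p_f(x)\ge\tfrac34,\tag{2}$$
$$\Pr[x\in M]\le\tfrac34\kappa\quad\text{if }p_f(x)\le\tfrac14.\tag{3}$$

*Learning.* By (1), the points of $f$ with $p_f<\frac34$ have weight at most $4\rho$. By (1) and (2), the remaining points of $f-M$ have expected weight at most $4\rho\kappa$. Markov's inequality gives $\mathcal D[f-M]\le8\rho$ except with probability $\kappa$.

Now fix $M$, which is a subset of $f$. By Lemma 2(b), each $R_i$ independently has probability at least $\frac12$ of satisfying $\mathcal D[M-min_{\mathcal F}(R_i\cap M)]\le2\rho$. Thus $\mathcal D[M-h^{wk}]\le2\rho$ except with probability $2^{-L}\le\kappa$. Since $h^{wk}\subseteq h^{st}\subseteq f$, both errors are at most $10\rho<\epsilon$ except with probability $2\kappa$.

*Inclusion Testing.* Accuracy excludes false inclusions, so suppose $f_1\supseteq f_2$. Call $x\in f_2$ *shallow* if $p_{f_2}(x)<\frac14$. By (1), the shallow points have weight at most $4\rho/3$. The $R_i$ are independent of $M$. So by (3), the expected number of shallow examples used in Step 3 of the run on $f_2$ is at most
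$$bL\cdot\tfrac43\rho\cdot\tfrac34\kappa\le dL\kappa.$$

Fix an outcome of that run in which none is used. By Lemma 2(a), $h_2^{wk}=min_{\mathcal F}(B)$ for a set $B$ of at most $d$ points, none of them shallow. Since $min_{\mathcal F}$ is monotone, $p_{f_1}\ge p_{f_2}\ge\frac14$ on $B$.

The hypothesis $h_1^{st}$ contains all $L$ concepts $g_i$ of its own run. It therefore misses a given point of $B$ with probability at most $(3/4)^L\le\kappa$. If it misses none, it contains $h_2^{wk}$, because it belongs to $\mathcal F$.

A true inclusion is thus missed with probability at most $d(L+1)\kappa$. Over both runs and both directions, the failure probability is at most $4\kappa+2d(L+1)\kappa\le\delta$. ■(Theorem 3)

The algorithm ignores negative examples and outputs two members of $\mathcal F$, so it meets all three of Kearns's requirements. Rectangles in $\mathbb R^n$ have VC dimension $2n$, so Theorem 1 shows that the bound is optimal up to a constant factor.

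## The General Algorithm

We now drop the closure assumption. Let $\Pi(t)$ be the largest number of nonempty cells into which $t$ concepts of $\mathcal F$ cut $X$. The *dual VC dimension* $d^*$ is the largest $t$ with $\Pi(t)=2^t$. We have $d^*<2^{d+1}$ and $d<2^{d^*+1}$ (Assouad 1983), and Sauer's lemma gives $\Pi(t)\le(t+1)^{d^*}$. Hence every class of finite VC dimension satisfies
$$\Pi(t)\le Kt^s\quad\text{for all }t\ge1\tag{4}$$
for some $K$ and some integer $s\ge2$. One may always take $s=\max(2,d^*)$ and $K=2^s$. For halfspaces, balls or rectangles in $\mathbb R^n$, $n\ge2$, one may take $s=n$.

We use Haussler's packing theorem, applied to the dual class, in the following form.

**Packing Theorem** (Haussler 1995; Matoušek 1999, Lemma 5.14) *Assume (4). Let $\mu$ be a distribution on finitely many concepts, and define the distance between $x$ and $y$ as $\mu[c:c(x)\ne c(y)]$. Among any $j\ge2$ points, some two are at distance at most $Aj^{-1/s}$, where $A$ depends only on $K$ and $s$. If $d^*\le s$, one may take $A=16$.*

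The last assertion follows from Haussler's bound of $e(s+1)(2e/\rho)^s$ on the size of a $\rho$-separated set.

Fix a width $k\ge2$; inclusion testing is the case $k=2$. Put
$$\alpha=\frac\epsilon{16k},\qquad\gamma=\frac1{3k},$$
and let $m_1$ be the least even integer that is at least $(2A/\alpha)^s$. The next lemma is a fractional form of the low-crossing matchings of Chazelle and Welzl (1989); see also (Har-Peled 2009).

**Lemma 4** *For every finite nonempty $\mathcal C\subseteq\mathcal F$ and all $x_1,\dots,x_{m_1}\in X$, there is a symmetric stochastic matrix $W$ with zero diagonal such that*
$$\frac1{m_1}\sum_{i,j}W_{ij}\,|c(x_i)-c(x_j)|\le\alpha\quad\text{for all }c\in\mathcal C.$$

**Proof:** By the minimax theorem, it suffices to satisfy the inequality on average over an arbitrary distribution $\mu$ on $\mathcal C$. Repeatedly match and remove the two closest remaining points, and let $W$ be the matrix of the resulting perfect matching. By the Packing Theorem, the average is at most
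$$\frac2{m_1}\sum_{i=1}^{m_1/2}A(2i)^{-1/s}\le\frac A{m_1}\int_0^{m_1}v^{-1/s}\,dv\le2Am_1^{-1/s}\le\alpha.$$
■(Lemma 4)

The admissible matrices form a compact convex set. Let $W^{\mathcal C}(x_1,\dots,x_{m_1})$ be its unique member of least Euclidean norm. This matrix depends only on the values $c(x_i)$. By uniqueness, permuting the points permutes its rows and columns in the same way.

By (Blumer et al. 1989), there is an $m_0=O(\frac d\alpha\log\frac1\alpha)$, with $m_0\ge d$, such that with probability at least $1-\alpha$ every concept consistent with $m_0$ examples is $\alpha$-good. By Sauer's lemma, $\mathcal F$ labels $m_0$ points in at most $r=\lfloor(em_0/d)^d\rfloor$ ways. Let $T$ be the least positive integer with
$$4K(2Tr)^se^{-T\gamma^2/8}\le\delta.\tag{5}$$

**General Algorithm:**

1. Draw $m_0$ points and ignore their labels. By a fixed rule, choose one concept for each labeling of these points realized by $\mathcal F$. Call the resulting set $\mathcal C$.
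2. Draw labeled points $x_1,\dots,x_{m_1-1}$. For $x\in X$, define
$$q_f(x)=\sum_{j<m_1}W^{\mathcal C}_{m_1,j}(x_1,\dots,x_{m_1-1},x)\,f(x_j).$$
3. Perform Steps 1 and 2 independently $T$ times, and let $\bar q$ be the average of the $T$ functions obtained.
4. Output $h^{wk}=\{x:\bar q(x)>1-2\gamma\}$ and $h^{st}=\{x:\bar q(x)\ge2\gamma\}$.

An implication $\bigwedge_{i\in I}f_i\Rightarrow\bigvee_{j\in J}f_j$ has *width* $|I|+|J|$. We *accept* it if
$$\bigcap_{i\in I}h_i^{wk}\subseteq\bigcup_{j\in J}h_j^{st}.$$

**Theorem 5** *Let $\mathcal F$ satisfy (4). The General Algorithm uses at most*
$$k^2\left(\frac{Ck}\epsilon\right)^s\log\frac k{\epsilon\delta}$$
*examples. Here $C$ depends only on $K$ and $s$, and is an absolute constant for the choice $s=\max(2,d^*)$, $K=2^s$. Each run has a success event of probability at least $1-\delta$, determined by that run alone. Any collection of successful runs with the same $\mathcal D$, $\epsilon$ and $k$ satisfies the following:*

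- *(Learning) Every hypothesis has error less than $\epsilon$.*
- *(Implication Testing) Every valid implication of width at most $k$ among the targets is accepted. Every implication of width at most $k$ whose counterexamples have weight at least $k\epsilon$ is rejected.*

*In particular, a class has a pair learner if and only if its VC dimension is finite.*

**Proof:** Let $p_f(x)=\mathbf E\,q_f(x)$, where the expectation is over Steps 1 and 2. Call a run *successful* if $|\bar q(x)-p_f(x)|\le\gamma$ for every $x\in X$.

*Probability of success.* We apply the usual symmetrization argument on the dual side. Moran and Yehudayoff (2016) use dual uniform convergence similarly to approximate averages of concepts.

Let $\bar q'$ be an independent copy of $\bar q$. Each $q_f$ takes values in $[0,1]$, and (5) implies $T\gamma^2\ge2$. For each fixed $x$, Chebyshev's inequality gives $|\bar q'(x)-p_f(x)|\le\gamma/2$ with probability at least $\frac12$. Hence
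$$\Pr[\sup_x|\bar q-p_f|>\gamma]\le2\Pr[\sup_x|\bar q-\bar q'|>\gamma/2].$$

Condition on all $2T$ repetitions. Their functions are constant on each cell formed by the at most $2Tr$ concepts chosen in Step 1, and there are at most $K(2Tr)^s$ such cells. Independently for each $t$, exchange the $t$th repetitions of $\bar q$ and $\bar q'$ with probability $\frac12$. This preserves the unconditional joint law.

On any one cell, Hoeffding's inequality bounds the probability of a difference exceeding $\gamma/2$ by $2e^{-T\gamma^2/8}$. A union bound and (5) show that the run fails with probability at most $\delta$.

*Learning.* Let $c\in\mathcal C$ agree with $f$ on the points of Step 1, so that $\mathbf E\,\mathcal D[c\Delta f]\le2\alpha$. Condition on Step 1 and draw $x_{m_1}$ from $\mathcal D$. The points $x_1,\dots,x_{m_1}$ are exchangeable, and $W=W^{\mathcal C}$ respects permutations. Therefore
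$$\begin{aligned}
\mathbf E|q_f(x_{m_1})-f(x_{m_1})|
&\le\mathbf E\sum_jW_{m_1,j}|f(x_j)-f(x_{m_1})|\\
&=\mathbf E\,\frac1{m_1}\sum_{i,j}W_{ij}|f(x_i)-f(x_j)|\\
&\le\alpha+2\mathcal D[c\Delta f].
\end{aligned}$$
The last step replaces $f$ by $c$, using Lemma 4 and the fact that all row and column sums equal one. Averaging over Step 1 gives $\int|p_f-f|\,d\mathcal D\le5\alpha$.

Wherever either hypothesis errs, $|\bar q-f|\ge2\gamma$. On a successful run, such points satisfy $|p_f-f|\ge\gamma$. Their weight is at most $5\alpha/\gamma=15\epsilon/16$.

*Implication Testing.* If the implication is valid, then
$$\sum_{i\in I}(1-f_i)+\sum_{j\in J}f_j\ge1\quad\text{everywhere on }X.$$
The weights in Step 2 are nonnegative, sum to one, and do not depend on the target. Apply the same weights to every term and take expectations. This gives
$$\sum_{i\in I}(1-p_{f_i})+\sum_{j\in J}p_{f_j}\ge1\quad\text{everywhere on }X.$$
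At each $x$, some term is therefore at least $1/k=3\gamma$. If it is $1-p_{f_i}(x)$, success of run $i$ gives $x\notin h_i^{wk}$. If it is $p_{f_j}(x)$, success of run $j$ gives $x\in h_j^{st}$. So the implication is accepted.

Conversely, if an implication is accepted, each counterexample is misclassified by one of the at most $k$ hypotheses in the test. The counterexamples then have weight less than $k\epsilon$.

*Sample size.* The algorithm draws fewer than $T(m_0+m_1)$ examples, where
$$T=O\big(k^2(\log K+s\log(rks)+\log\tfrac1\delta)\big),\qquad\log r=O(d\log\tfrac k\epsilon),\qquad m_0=O(d\alpha^{-2}).$$
Condition (4) bounds $d^*$, and hence $d$, in terms of $K$ and $s$. This gives the stated bound. When $s=\max(2,d^*)$ we have $A=16$ and $d<2^{s+1}$, so all factors involving $d$, $K$ and $s$ are absorbed in $C^s$ with $C$ absolute.

Finally, taking $k=2$ and confidence parameter $\delta/2$ gives a pair learner. Conversely, a pair learner is a PAC learner, which requires finite VC dimension (Blumer et al. 1989). ■(Theorem 5)

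Hypotheses outside $\mathcal F$ are unavoidable here. Among closed halfplanes bounded by lines through the origin, no concept contains another. Three runs of a proper pair learner on one target would thus give $h_1^{st}=h_3^{wk}=h_2^{st}$ with probability at least $1-2\delta$. For small $\delta$, the proof of Theorem 1 in (Kearns 1992) rules out such agreement.

## The Price of Generality

The General Algorithm uses many examples and outputs large hypotheses. We now show that both costs are necessary. The obstruction is a supply of pairs of sets that overlap very little, but whose overlaps together cover a substantial part of each set.

We measure the size of hypotheses by an upper bound $V\ge1$ on the VC dimension of the class of all hypotheses the learner can output for the given $\epsilon$ and $\delta$. If hypotheses are described by $B$ bits, one may take $V=B$.

**Lemma 6** *Let $\epsilon\le\frac1{32}$ and $\delta\le\frac1{16}$, and let $U$ be a distribution on $X$. Suppose that a random triple $(a,b,x)$ satisfies the following:*

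1. *$x\in a\cap b$, and the sets $a$, $a-b$ and $X-b$ belong to $\mathcal F$.*
2. *$U[a\cap b]\le\eta$ and $U[X-(a\cup b)]\ge\frac18$.*
3. *The law of $x$ given $a$, and the law of $x$ given $b$, are each at most $U/(16\epsilon)$.*

*Then every pair learner for $\mathcal F$ needs at least $1/(2\eta)$ examples. If $\eta\le2^{-13}$, it also has $V=\Omega(\epsilon^2/\eta)$, however many examples it uses.*

**Proof:** Make independent runs on $f_1=X-b$ and $f_2=a-b$, noting that $f_1\supseteq f_2$. Make a further run on $a$, using the same unlabeled points and random bits as the run on $f_2$, and call its weak hypothesis $g$. At least one of the following events occurs:
$$\text{(i) }g\ne h_2^{wk},\qquad\text{(ii) }h_2^{wk}\not\subseteq h_1^{st},\qquad\text{(iii) }x\notin g,\qquad\text{(iv) }x\in h_1^{st}.$$

First take $\mathcal D=U$, and suppose the learner draws $m$ examples. Event (i) requires an example in $a\cap b$, so it has probability at most $m\eta$. The pair $(f_1,f_2)$ is fair by condition 2, so (ii) has probability at most $\delta$.

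In (iii), $g$ misclassifies $x$. Given $a$, the run producing $g$ is independent of $x$, so condition 3 bounds the probability by $\delta+\frac1{16}$. The same bound holds for (iv), by conditioning on $b$. Thus $1\le m\eta+\frac5{16}$, which proves the first claim.

For the second claim, let $N=\lfloor1/(8\eta)\rfloor\ge1024$. Let $\mathcal D$ be the empirical distribution of $N$ draws from $U$, made independently of $(a,b,x)$. Event (i) now has probability at most $N\eta\le\frac18$, whatever the sample size. By Chebyshev's inequality, $\mathcal D[X-(a\cup b)]\ge\frac1{16}\ge2\epsilon$ except with probability $64/N$. So (ii) has probability at most $\delta+64/N\le\frac18$.

For a class of VC dimension at most $V$, the expected largest difference between true and empirical weights on $N$ draws is at most $C_0\sqrt{V/N}$, with $C_0$ absolute (Vershynin 2018, Theorem 8.3.23). Apply this to the sets $h\Delta a$, and to the sets $h\Delta f_1$, as $h$ ranges over the possible hypotheses. Condition 3 then bounds the probability of each of (iii) and (iv) by
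$$\delta+\frac{\epsilon+C_0\sqrt{V/N}}{16\epsilon}.$$
Summing gives $1\le\frac12+C_0\sqrt{V/N}/(8\epsilon)$, so $V\ge16\epsilon^2N/C_0^2$. ■(Lemma 6)

Our first application shows that the exponent in Theorem 5 is exact.

**Theorem 7** *For every integer $s\ge2$ there is a class with $\Pi(t)=O(t^s)$ for which every pair learner needs at least $\frac12(32\epsilon)^{-s}$ examples, for all $\epsilon\le\frac1{96}$ and $\delta\le\frac1{16}$.*

**Proof:** Let $X$ be the disjoint union of the spaces $\mathbb F_q^s$ over all primes $q$. A *graph* is a set $\{(y,P(y)):y\in\mathbb F_q^{s-1}\}$, where $P$ is a polynomial of degree at most $s-1$. Let $\mathcal F$ consist of all graphs, their complements, and differences of two graphs.

Over any field, $j$ polynomials of degree at most $D$ in $s$ variables have at most $\binom{jD+s}s$ zero patterns (Rónyai, Babai and Ganapathy 2001). Any $t$ concepts involve at most $2t$ graphs. If $j_q\ge1$ of these lie in $\mathbb F_q^s$, they cut that space into at most $(2sj_q)^s$ cells. Summing over $q$ gives $\Pi(t)\le(4st)^s+1$.

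Choose a prime $q$ between $1/(32\epsilon)$ and $1/(16\epsilon)$, so that $q\ge3$. Let $U$ be uniform on $\mathbb F_q^s$. Let $Q$ be the norm from $\mathbb F_{q^{s-1}}$ to $\mathbb F_q$, written in a basis. It is a polynomial of degree $s-1$ on $\mathbb F_q^{s-1}$ that vanishes only at $0$.

Choose $P$ and $v\in\mathbb F_q^{s-1}$ uniformly and independently, and put $P'(y)=P(y)+Q(y-v)$. Then $P'$ is also uniform and independent of $v$. Let $a$ and $b$ be the graphs of $P$ and $P'$. They meet only at $x=(v,P(v))$.

Given either graph, $x$ is uniform on it, so its law is at most $qU\le U/(16\epsilon)$. Also $U[X-(a\cup b)]\ge1-2/q\ge\frac13$. Lemma 6 applies with $\eta=q^{-s}$. ■(Theorem 7)

The second application concerns a familiar class for which both $d$ and $d^*$ are $O(n)$.

**Theorem 8** *Let $\mathcal F$ consist of the intersections of two halfspaces, open or closed, in $\mathbb R^n$. Let $n\ge6$, $\epsilon\le2^{-15}$ and $\delta\le\frac1{16}$. Every pair learner for $\mathcal F$ needs at least $\frac12(512\epsilon)^{-(n-1)/2}$ examples. Whatever its sample size, it has $V=\Omega\big(\epsilon^2(512\epsilon)^{-(n-1)/2}\big)$.*

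**Proof:** Let $U$ be uniform on the unit sphere. We use two standard estimates.

- A cap of angular radius $\phi\le\pi/2$ has weight at most $\sin^{n-1}\phi$.
- For a unit vector $w$, the variable $w\cdot y$ has density $c_n(1-v^2)^{(n-3)/2}$, where $c_n\ge\sqrt{(n-2)/(2\pi)}$. This density is at least $\sqrt n/8$ for $|v|\le1/\sqrt n$.

Put $\tau=1/(2\sqrt n)$ and $\beta=256\epsilon$. Draw $w$ and $x$ independently from $U$, and condition on $\tau\le w\cdot x\le(1+\beta)\tau$. Let $w'=2(w\cdot x)x-w$. For fixed $x$, the map $w\mapsto w'$ is orthogonal and preserves the inner product with $x$. Hence $(w',x)$ has the same law as $(w,x)$. Set
$$a=\{y:w\cdot y\ge\tau\},\qquad b=\{y:w'\cdot y\ge\tau\}.$$

Condition 1 of Lemma 6 is clear. Given $w$, or given $w'$, the point $x$ is uniform on a band of weight at least $\beta\tau\sqrt n/8=16\epsilon$. This is condition 3. Next,
$$U[X-(a\cup b)]\ge1-2U[a]=U[\,|w\cdot y|<\tau\,]\ge\tfrac18.$$

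Finally, a unit vector $y\in a\cap b$ satisfies $2\tau\le(w+w')\cdot y=2(w\cdot x)(x\cdot y)$, and so $x\cdot y\ge1/(1+\beta)$. This confines $y$ to a cap with $\sin^2\phi\le2\beta$. Lemma 6 applies with $\eta=(512\epsilon)^{(n-1)/2}\le2^{-15}$. ■(Theorem 8)

For comparison, the output of the General Algorithm is specified by at most $Tr$ concepts and $O(Tm_1r)$ bits. For $k=2$ and fixed $\delta$, these quantities are $(1/\epsilon)^{O(d+d^*)}$, and by Sauer's lemma so is $V$. Thus, over classes with $d,d^*\le v$, the worst-case sample size and hypothesis size are both $(1/\epsilon)^{\Theta(v)}$, for large $v$ and small $\epsilon$.

## Hierarchies and More Complex Implications

To reconstruct the inclusion order on $l$ pairwise fair targets from an intersection-closed class, run the Filtering Algorithm with confidence parameter $\delta/l^2$. Each run takes $O(\frac d\epsilon\log\frac{dl}\delta)$ examples. The same substitution in Kearns's theorem gives a bound at least quadratic in $l$.

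For the General Algorithm, confidence parameter $\delta/l$ makes all runs successful with probability at least $1-\delta$. The guarantees of Theorem 5 then hold for all implications of width at most $k$ at once. For rectangles, disks or halfplanes in the plane, and any fixed $k$, this takes $O(\epsilon^{-2}\log\frac l{\epsilon\delta})$ examples per run.

One might hope that closure under intersection would make $f_1\wedge f_2\Rightarrow f_3$ as cheap to test as an inclusion. For containment tests it does not.

**Theorem 9** *Let $\epsilon,\delta\le\frac1{16}$, $t=\lfloor\log_2\frac1{8\epsilon}\rfloor$ and $n\ge3t$. Consider an algorithm for monotone conjunctions over $\{0,1\}^n$. Suppose that for every $\mathcal D$ and all pairwise fair targets with $f_1\cap f_2\subseteq f_3$, three independent runs give, with probability at least $1-\delta$, $\epsilon$-good hypotheses with $h_1^{wk}\cap h_2^{wk}\subseteq h_3^{st}$. Then the algorithm needs at least $\frac14(\frac n{2t})^t$ examples. For $\epsilon=1/n$ this is $n^{\Omega(\log n)}$.*

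**Proof:** Let $q\ge3$ be the largest odd integer not exceeding $n/t$, so that $q\ge n/(2t)$. Index $qt$ of the variables by $[t]\times[q]$. Encode $y\in[q]^t$ as the input whose zeros are exactly at the positions $(i,y_i)$, and let $\mathcal D$ be uniform on these inputs. On them, the conjunction of the variables $(i,j)$ with $j\notin A_i$ defines the product set $\prod_iA_i$.

Draw $x$ from $\mathcal D$. For each $i$, split $[q]-\{x_i\}$ at random into two equal halves, and add $x_i$ to both to obtain $A_i$ and $B_i$. Let $f_1$ and $f_2$ be the conjunctions for $\prod A_i$ and $\prod B_i$, and let $f_3=f_1\wedge f_2$.

On the support of $\mathcal D$, the concept $f_3$ contains only $x$. Each of $f_1$ and $f_2$ contains at least two points and has weight at least $2^{-t}\ge8\epsilon$. The targets are therefore pairwise fair.

Taking three equal targets in the assumption shows that any single run is $\epsilon$-good with probability at least $1-\delta$. For $i=1,2$, the law of $x$ given $f_i$ is $\mathcal D$ conditioned on $f_i$. Hence $\Pr[x\notin h_i^{wk}]\le\delta+\frac18$.

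Let $f_0$ be the conjunction of all variables, which is false on the support. A run on $f_0$ is independent of $x$, so its strong hypothesis contains $x$ with probability at most $\delta+\epsilon$. The run on $f_3$ can be coupled to agree with it unless $x$ is among its $m$ examples. Thus $\Pr[x\in h_3^{st}]\le\delta+\epsilon+mq^{-t}$.

If none of these three events occurs, the required containment fails at $x$. Therefore
$$1\le\delta+2(\delta+\tfrac18)+\delta+\epsilon+mq^{-t}\le\tfrac9{16}+mq^{-t},$$
and $m\ge q^t/4$. ■(Theorem 9)

## Conclusion

Oblivious inclusion testing with two hypotheses is possible for exactly the classes of finite VC dimension. Under closure under intersection, its worst-case sample complexity is $\Theta(\frac d\epsilon\log\frac d\delta)$. When $t$ concepts form $O(t^s)$ cells, the worst case is $\epsilon^{-s}$ up to a logarithmic factor.

Two gaps remain. We do not know whether that logarithmic factor is needed. Also, $d^*$ can be exponential in $d$, so in terms of $d$ alone our bounds place the worst case only between $(1/\epsilon)^{\Omega(d)}$ and $(1/\epsilon)^{2^{O(d)}}$.
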